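# GLOBAL ITERATIVE METHODS FOR WELL-POSED QUASILINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider systems of partial differential equations with a globally Lipschitz nonlinearity, posed in $L^2$-based Sobolev spaces. We show that if the solution exists and depends Lipschitz continuously on the right-hand side, then it can be computed from any initial guess, at a linear rate determined by the condition number alone. No monotonicity, energy or differentiability is assumed. The iteration alternates a fixed linear problem with a pointwise minimization. Hölder dependence with exponent greater than $1/2$ still gives convergence, and exponent $1/2$ does not. For divergence form systems that are smooth in $u$, a damped version in $W^{1,p}$, $p>d$, needs well-posedness only on a level set. For planar divergence form systems with piecewise constant dependence on $x$, an adaptive finite element version attains the best approximation rate, with a constant exponential in a power of the condition number.

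**AMS subject classifications.** 65J15, 65H10, 65N30, 65N50

## 1. Introduction

This paper concerns the iterative solution of quasilinear systems such as

$$g(u)\equiv-\nabla\cdot a_1(x,u,\nabla u)+a_0(x,u,\nabla u)-f=0, \tag{1.1}$$

where $u$ maps a bounded domain $\Omega\subset\mathbb R^d$ into $\mathbb R^m$. We ask whether well-posedness of (1.1) is by itself enough for a globally and rapidly convergent method.

The question comes from Bank and Rose [3]. They identified well-posed problems with homeomorphisms, and proved that Newton's method, damped by $t_k=(1+\mathcal K_k\|g(u_k)\|)^{-1}$, converges from every initial guess. Their analysis uses a bound $k_1$ for the inverse Jacobian and a Lipschitz constant $k_2$ for the Jacobian. Their aim was a multilevel solver for equations of type (1.1). For these, $k_1$ expresses the stability of the model. But if $a_1$ is nonlinear in $\nabla u$, there is in general no finite $k_2$ in $W^{1,p}$, $p<\infty$. The damping rule can then fail arbitrarily close to the root (Example 5.1).

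The usual substitute for smoothness is strong monotonicity. Under that hypothesis Zarantonello's iteration [22] contracts by a factor $1-c/\kappa^2$, where $\kappa$ is the ratio of the Lipschitz and monotonicity constants. Monotonicity also underlies the global theory of adaptive iterative methods [13], including the recent analysis of adaptively damped Newton methods in [7]. Particular nonmonotone scalar equations are treated in [15, 19]. We know of no earlier global rate of convergence for (1.1) that rests on well-posedness alone.

The iteration we study is a known one. Write $Du=(u,\nabla u)$ and $a=(a_0,a_1)$. A solution corresponds to a pair of fields $(\xi,\sigma)$ satisfying the linear conditions

$$\xi=Du\ \text{ for some }u,\qquad -\nabla\cdot\sigma_1+\sigma_0=f, \tag{1.2}$$

and the pointwise condition

$$\sigma(x)=a(x,\xi(x)). \tag{1.3}$$

We project alternately onto these two sets in $L^2$. This scheme was used by Kirchdoerfer and Ortiz [16] for material data sets. Cortes, Sangiorgio and Garcia-Suarez [9] proposed it as a nonlinear solver and analyzed it for a single bar element.

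Our main result is Theorem 2.4. Suppose $a(x,\cdot)$ has Lipschitz constant $M$, and $g$ is a homeomorphism from the energy space to its dual whose inverse has Lipschitz constant $k_1$. Then, once the equation is divided by $M$, the iteration converges from every initial guess with contraction factor

$$\rho=\bigl(1-(\sqrt2+2\kappa)^{-2}\bigr)^{1/2},\qquad \kappa=Mk_1. \tag{1.4}$$

Thus a rate of Zarantonello's form holds with no monotonicity. The theorem does not restrict the order or the type of the system.

Nonconvex alternating projections are known to converge linearly near a transversal intersection [10, 17], and our angle estimate follows the pattern of that work. Global convergence is known for special finite dimensional problems, such as complementarity problems with a $P$-matrix [2]. The obstacle here is that the field $\xi$ produced by projection onto (1.3) is not of the form $Du$, so a hypothesis on $g$ appears to say nothing about it. The key to our analysis is that every field is a limit *in measure* of fields $Du_j$, and that this very weak convergence carries the stability of $g$ over to all fields. The approximation we use is an elementary form of Alberti's Lusin theorem for gradients [1].

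Section 2 contains the convergence analysis, a converse, and the Hölder threshold. Section 3 introduces damping, which allows us to assume well-posedness only on a level set. Section 4 presents the multilevel algorithm. Section 5 gives examples and notes the limits of the results.

## 2. The Iteration and Its Convergence

Let $\Omega\subset\mathbb R^d$ be bounded and open, and let $V$ and $W$ be real Hilbert spaces. We consider

$$g(u)=Lu+B\,a(Du)-f,\qquad f\in W. \tag{2.1}$$

Here $D:V\to L^2(\Omega;\mathbb R^n)$ is a linear isometry, $L:V\to W$ and $B:L^2(\Omega;\mathbb R^l)\to W$ are bounded linear maps, and $a(\xi)$ denotes $x\mapsto a(x,\xi(x))$.

**Assumption A1:** $a$ is measurable in $x$, $a(\cdot,0)\in L^2$, and $|a(x,\xi)-a(x,\xi')|\le|\xi-\xi'|$.

A Lipschitz constant $M$ is reduced to $1$ by replacing $a,B$ with $a/M,MB$.

**Assumption A2:** Every $\xi\in L^2(\Omega;\mathbb R^n)$ is the limit in measure of a sequence $Du_j$, $u_j\in V$.

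**Assumption A3:** For all $u\in V$ and $y\in W$ there is $v\in V$ with

$$g(u+v)=g(u)+y,\qquad \|v\|\le k_1\|y\|. \tag{2.2}$$

A3 holds if $g$ is a homeomorphism with Lipschitz inverse, but it does not require uniqueness. We set

$$\kappa=k_1\|B\|,\qquad K=\sqrt2+2\kappa .$$

For differential equations A2 is automatic.

**Lemma 2.1.** *If $V\supset C_c^\infty(\Omega)^m$ and $Du$ is a finite list of distinct partial derivatives of components of $u$, order zero included, then A2 holds.*

*Proof.* Let $\eta>0$. Choose finitely many disjoint cubes in $\Omega$, and a constant vector for each, so that outside a set of measure $\eta$ every point lies in a cube and $\xi$ is within $\eta$ of that cube's constant. For each cube take a vector polynomial $p$ with $Dp(0)$ equal to the constant. Subdivide the cube so finely that $Dp(x-x_Q)$ is within $\eta$ of the constant on each subcube $Q$, where $x_Q$ is its center. Let $u=\sum_Q\chi_Q\,p(\cdot-x_Q)$, where $\chi_Q\in C_c^\infty(Q)$ equals one on a concentric cube, and the remaining frames have total measure at most $\eta$. Then $|Du-\xi|\le2\eta$ outside a set of measure $2\eta$. □

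In $\mathcal H=L^2(\Omega;\mathbb R^n\times\mathbb R^l)$ define the closed sets

$$E=\{(Du,\sigma)\mid Lu+B\sigma=f\},\qquad \Gamma=\{(\xi,a(\xi))\}.$$

Points of $E\cap\Gamma$ correspond to roots of $g$, and A3 implies that a root exists. Let $Z$ be the subspace parallel to $E$, and let $Q$ be the orthogonal projector onto $Z^\perp$. Starting from $w_0=(Du_0,a(Du_0))$, the iteration is

$$z_{k+1}=(Du_{k+1},\sigma_{k+1})=\Pi_Ew_k, \tag{2.3}$$

$$w_{k+1}=\text{a point of }\Gamma\text{ nearest to }z_{k+1}, \tag{2.4}$$

where $\Pi_E$ is the orthogonal projection onto $E$. Step (2.4) is a separate minimization over $\mathbb R^n$ at each $x$; a measurable choice of minimizers exists by the standard selection theorem. We measure progress by

$$\delta_k=\operatorname{dist}(w_k,E).$$

For (1.1), $V$ is the subspace of $H^1(\Omega)^m$ given by the homogeneous essential boundary conditions. Also $W=V^*$, $L=0$, $B=D^*$, and $f=D^*F$ for some $F\in L^2$. Then

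$$\Pi_E(\xi,\sigma)=(P\xi,\ \sigma-P(\sigma-F)), \tag{2.5}$$

where $P\zeta=Dv$ is defined by $\int Dv\cdot D\varphi=\int\zeta\cdot D\varphi$ for all $\varphi\in V$. So (2.3) consists of two solves with $I-\Delta$.

Since (2.4) is only a pointwise minimization, the stability of $g$ has to be extended to arbitrary points of $\Gamma$. This is the role of A2.

**Proposition 2.2.** *Assume A1–A3. For every $w\in\Gamma$ and $e\in Z^\perp$ there are $w^j\in\Gamma$ such that*

$$\|w^j-w\|\le K\|e\|,\qquad Q(w^j-w)\rightharpoonup e\ \text{ weakly}. \tag{2.6}$$

*Proof.* Write $w=(\xi,a(\xi))$ and $e=(e_1,e_2)$. Put $\xi'=\xi+e_1$ and $b=a(\xi')-a(\xi)$, so that $\|e_2-b\|\le\sqrt2\|e\|$. Choose $u_j$ with $Du_j\to\xi'$ in measure. By A3 there are $v_j$ with

$$g(u_j+v_j)-g(u_j)=B(e_2-b),\qquad \|v_j\|\le\sqrt2\,\kappa\|e\|.$$

With $\tau_j=a(Du_j+Dv_j)-a(Du_j)$, this equation says that $(Dv_j,\tau_j+b-e_2)\in Z$.

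Now apply the same increments at $\xi'$, and set $w^j=(\xi'+Dv_j,\ a(\xi'+Dv_j))$. By A1,

$$\|w^j-w\|\le\sqrt2\,\|e_1+Dv_j\|\le K\|e\|.$$

Moreover

$$w^j-w=e+(Dv_j,\ \tau_j+b-e_2)+(0,b_j),\qquad b_j=a(\xi'+Dv_j)-a(\xi')-\tau_j .$$

Pairing the four terms of $b_j$ in two ways gives

$$|b_j|\le2\min\{|Dv_j|,\ |Du_j-\xi'|\}.$$

Thus $b_j$ is bounded in $L^2$ and tends to zero in measure, so it tends to zero weakly. Applying $Q$ gives (2.6). □

**Proposition 2.3.** *Assume A1–A3. Let $z\in\mathcal H$, $w\in\Gamma$ and $r=z-w$, and suppose $\|r\|\le(1+\eta)\operatorname{dist}(z,\Gamma)$ with $\eta\ge0$. Then*

$$\|(I-Q)r\|\ge\bigl(K^{-1}-\sqrt{2\eta}\,\bigr)\|r\|. \tag{2.7}$$

*Proof.* We may suppose $r\ne0$. Define $\phi,\theta\in[0,\pi/2]$ by $\|Qr\|=\|r\|\cos\phi$ and $\sin\theta=1/K$. There is nothing to prove unless $\phi<\theta$.

Apply Proposition 2.2 with $e=tQr/\|Qr\|$, $t>0$. A subsequence of $w^j-w$ has a weak limit $h$, with $Qh=e$ and $\|h\|\le Kt$. Hence $\|(I-Q)h\|\le Kt\cos\theta$, and

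$$(r,h)\ge t\|r\|\cos\phi-Kt\|r\|\cos\theta\sin\phi=Kt\|r\|\sin(\theta-\phi).$$

Since $w^j\in\Gamma$,

$$(1+\eta)^{-2}\|r\|^2\le\|z-w^j\|^2=\|r\|^2-2(r,w^j-w)+\|w^j-w\|^2. \tag{2.8}$$

Bound the last term by $K^2t^2$, pass to the limit, and take $Kt=\|r\|\sin(\theta-\phi)$. This gives

$$\sin^2(\theta-\phi)\le1-(1+\eta)^{-2}\le2\eta .$$

Finally, $\sin\phi\ge\sin\theta-\sin(\theta-\phi)$. □

The global result now follows.

**Theorem 2.4.** *Assume A1–A3, and let $\rho=(1-K^{-2})^{1/2}$.*

*(i) For every $u_0$ and every choice in (2.4), $\delta_{k+1}\le\rho\,\delta_k$. The $u_k$ converge to a root $u^*$, and*

$$\|g(u_{k+1})\|\le2\kappa\rho^k\|g(u_0)\|,\qquad \|u_{k+1}-u^*\|\le2K^2\rho^k\delta_0. \tag{2.9}$$

*(ii) Let $\eta\le1/(64K^2)$. Suppose that $z_{k+1}\in\mathcal H$ and $w_{k+1}\in\Gamma$ satisfy only*

$$\|z_{k+1}-\Pi_Ew_k\|\le\eta\,\delta_k,\qquad \|z_{k+1}-w_{k+1}\|\le(1+\eta)\operatorname{dist}(z_{k+1},\Gamma).$$

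*Then $\delta_{k+1}\le(1-1/(16K^2))\,\delta_k$.*

*Proof.* Let $r=z_{k+1}-w_{k+1}$. In case (i), $\delta_{k+1}=\|Qr\|$ and $\|r\|\le\|z_{k+1}-w_k\|=\delta_k$. So (2.7) with $\eta=0$ gives the contraction.

Since $\Pi_E$ is nonexpansive, $\|z_{k+2}-z_{k+1}\|\le\|r\|\le\delta_k$. Hence $z_k$ converges to a point of $E\cap\Gamma$. The second estimate in (2.9) follows from $(1-\rho)^{-1}\le2K^2$.

By A3, every $u$ is within $k_1\|g(u)\|$ of a root. Therefore

$$\operatorname{dist}\bigl((Du,a(Du)),E\bigr)\le\sqrt2\,k_1\|g(u)\|. \tag{2.10}$$

Comparing $z_{k+1}$ with $w_k\in\Gamma$ and using A1, we also have

$$\|g(u_{k+1})\|=\|B(a(Du_{k+1})-\sigma_{k+1})\|\le\sqrt2\,\|B\|\,\delta_k. \tag{2.11}$$

Together these give the first estimate in (2.9).

In case (ii), $\|r\|\le(1+\eta)^2\delta_k$. Since $\sqrt{2\eta}\le1/(2K)$, (2.7) gives $\|Qr\|\le(1-1/(8K^2))\|r\|$. Thus

$$\delta_{k+1}\le\|Qr\|+\eta\,\delta_k\le\Bigl(1-\frac1{8K^2}+4\eta\Bigr)\delta_k .\qquad\square$$

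We next show that A3 is exactly the condition for uniform linear convergence, and determine which Hölder exponents still guarantee convergence.

**Theorem 2.5.** *Assume A1 and A2.*

*(i) Suppose $(u,\sigma)\mapsto Lu+B\sigma$ is onto $W$. If there are $C$ and $\rho<1$ such that (2.3)–(2.4) gives $\delta_k\le C\rho^k\delta_0$ for all $f$ and $u_0$, then A3 holds for some $k_1$.*

*(ii) Suppose A3 holds with the weaker bound $\|v\|\le k_1\max\{\|y\|,\|y\|^s\}$, where $1/2<s<1$. Then for every $u_0$,*

$$\|g(u_k)\|=O\bigl(k^{-(2s-1)/(2-2s)}\bigr).$$

*If $g$ is also a homeomorphism, then $u_k\to u^*$.*

*(iii) There is a homeomorphism satisfying this bound with $s=1/2$ for which the iteration remains at a point that is not a root.*

*Proof.* (i) The open mapping theorem gives $\delta_0\le C'\|g(u_0)\|$. As in the preceding proof, the iterates converge to a root within $\delta_0+\sum_k\delta_k\le C''\|g(u_0)\|$ of $u_0$. To obtain (2.2), start at $u$ and replace $f$ by $f+g(u)+y$.

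(ii) For $\|e\|\le1$, the proof of Proposition 2.2 now gives (2.6) with $C\|e\|^s$ in place of $K\|e\|$. Let $r=z_{k+1}-w_{k+1}$, $\alpha=\|Qr\|=\delta_{k+1}$ and $\beta=\|(I-Q)r\|$, so that $\alpha^2+\beta^2\le\delta_k^2$. From (2.8),

$$2t\alpha\le2C\beta t^s+C^2t^{2s},\qquad 0<t\le1.$$

If $\alpha>0$, take $t^{2s-1}=\alpha/\max\{C^2,\delta_0\}$ to obtain $\beta\ge c\,\alpha^{s/(2s-1)}$. Hence

$$\delta_{k+1}^2+c^2\delta_{k+1}^{2s/(2s-1)}\le\delta_k^2 .$$

A nonnegative sequence with $x_{k+1}+c\,x_{k+1}^{1+\vartheta}\le x_k$ is $O(k^{-1/\vartheta})$. Apply this with $x_k=\delta_k^2$ and $\vartheta=(1-s)/(2s-1)$, and use (2.11).

(iii) Let $V=\{u\in H^1(0,1)\mid u(0)=0\}$, $Du=u'$, $W=L^2(0,1)$ and

$$g(u)=a(u')-\tfrac12,\qquad a(\xi)=\int_0^\xi\min\{|t|,1\}\,dt .$$

The bound with $s=1/2$ follows from $|a(\xi)-a(\xi')|\ge c\min\{|\xi-\xi'|,|\xi-\xi'|^2\}$. Starting from $u_0=0$ we get $z_1=(0,\frac12)$. Since $a(\xi)\le\xi^2/2$, we have $\xi^2+(\frac12-a(\xi))^2>\frac14$ for all $\xi\ne0$. Thus $w_1=w_0$. □

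Three remarks complete this section.

**Remark R1:** Suppose $g$ is Gâteaux differentiable and $\|g'(u)^{-1}\|\le k_1$ for all $u$. Then A3 holds with any larger constant, by Ekeland's inverse function theorem [11]. So Theorem 2.4 applies under a uniform bound on the inverse Jacobian, with no continuity of the Jacobian.

**Remark R2:** Quadratic convergence is recovered when the problem is smooth. Assume A1–A3, $\|g'(u)^{-1}\|\le k_1$, and that $g'$ has Lipschitz constant $k_2$. Let $\tilde u$ be the full Newton iterate from $u_{k+1}$. Replace $w_{k+1}$ by $(D\tilde u,a(D\tilde u))$ whenever that point is nearer to $E$. Since $\|g(\tilde u)\|\le\frac12k_1^2k_2\|g(u_{k+1})\|^2$, (2.10) and (2.11) give

$$\delta_{k+1}\le\min\{\rho\,\delta_k,\ \sqrt2\,\kappa^2k_1k_2\,\delta_k^2\}.$$

With $H=k_1^2k_2\|g(u_0)\|$, the quadratic phase begins after $O(K^2\log(2+\kappa^2H))$ steps. The corresponding bound from the analysis of [3] is of order $H$.

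**Remark R3:** Part (ii) of Theorem 2.4 makes (2.4) a finite search. At a point $x$, let $z=(\zeta,\sigma)$ and $R=|\sigma-a(x,\zeta)|$. A minimizer lies in the ball $|\xi-\zeta|\le R$, and the distance from $z$ to the graph is at least $R/\sqrt2$. It therefore suffices to search an $\eta R/2$-net of that ball. This takes at most $(1+4/\eta)^n$ values of $a$.

## 3. Damping and Level Sets

Assumptions A1 and A3 are global. A1 excludes terms such as $e^u\nabla v$, and A3 is invoked at functions $u_j$ of very large norm. For (1.1) we now remove both restrictions, at the price of smoothness in $u$. No smoothness in $\nabla u$ is needed beyond Lipschitz continuity.

Let $\Omega$ be a bounded Lipschitz domain. Let $p>d$ and $p\ge2$, and let $p'$ be the conjugate exponent. Let $X_p$ be the closure in $W^{1,p}(\Omega)^m$ of the smooth functions vanishing near the Dirichlet boundary, with norm $\|Dv\|_p$. Write $X=X_p$ and $Y=X_{p'}^*$, and note that $X\subset L^\infty$. For $F\in L^p$ define $g:X\to Y$ by

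$$\langle g(u),\varphi\rangle=\int\bigl(a(x,u,\nabla u)-F\bigr)\cdot D\varphi .$$

**Assumption B1:** $I-\Delta:X\to Y$ is an isomorphism.

Then $P$ is bounded on $L^p$ and on $L^{p'}$, and these two operators are adjoint. In the plane, B1 holds for some $p>2$ for mixed boundary conditions that are regular in the sense of Gröger [14].

**Assumption B2:** $a(x,s,\xi)$ is measurable in $x$ and $C^1$ in $s$. For each $R$ there is $M$ such that, for $|s|,|s'|\le R$, both $b=a$ and $b=a_s$ satisfy

$$|b(x,s,\xi)|\le M(1+|\xi|),\qquad |b(x,s,\xi)-b(x,s',\xi')|\le M\bigl(|\xi-\xi'|+(1+|\xi|)|s-s'|\bigr).$$

It follows that $g$ is Lipschitz on bounded sets. Given $u_0$, not a root, put

$$\bar\delta=\|P(a(u_0,\nabla u_0)-F)\|_p .$$

By B1, $\|g(u_0)\|\le\bar\delta\le C\|g(u_0)\|$.

**Assumption B3:** $g$ maps some open set $U\ni u_0$ bijectively onto the ball $\|y\|_Y<3\bar\delta$, and the inverse has a Lipschitz constant $k_1$.

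B3 holds for every $u_0$ if $g$ is a homeomorphism whose inverse is Lipschitz on bounded sets. It also holds for all $u_0$ near a root at which $g$ has a Lipschitz local inverse.

Let $J(r)=|r|^{p-2}r$ and $J_*(r)=|r|^{p'-2}r$, and fix $\lambda\ge1$. We start from $u_0$ and

$$\sigma_0=a(u_0,\nabla u_0)-P(a(u_0,\nabla u_0)-F).$$

Given $(u,\sigma)$, choose $\xi(x)\in\mathbb R^{md}$ measurably to minimize $|r|^p+|q|^p$ at each $x$, where

$$r=\sigma-a(u,\xi),\qquad q=\lambda(\xi-\nabla u). \tag{3.1}$$

Put $\delta^p=\|r\|_p^p+\|q\|_p^p$. Compute $\psi=(I-P)J(r)$, and find $y\in X_{p'}$ with

$$\int Dy\cdot D\varphi=\ell(\varphi)\equiv\int J(r)\cdot a_s(u,\xi)\varphi+\lambda J(q)\cdot\nabla\varphi\qquad\text{for all }\varphi\in X. \tag{3.2}$$

The next iterate is

$$u^+=u+tv,\qquad \sigma^+=\sigma-t\tau, \tag{3.3}$$

where

$$Dv=PJ_*(Dy),\qquad \tau=(I-P)J_*(\psi),\qquad t=\lambda^{-3}.$$

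A step uses four solves with $I-\Delta$, and it preserves $P(\sigma-F)=0$. We begin with $\lambda=1$. We double $\lambda$ and restart from $u_0$ whenever one of the tests

$$(\delta^+)^p\le(1-\lambda^{-4})\,\delta^p,\qquad \|u^+\|_X\le\lambda \tag{3.4}$$

fails. The analysis needs a quantitative form of Lemma 2.1.

**Lemma 3.1.** *Let $\zeta\in L^p(\Omega;\mathbb R^{md})$, $0\le\omega\in L^1(\Omega)$ and $0<\eta<1$. There are $\varphi_j\in C_c^\infty(\Omega)^m$ and measurable sets $N_j\subset\Omega$ such that*

$$\|\varphi_j\|_\infty\to0,\qquad \|\nabla\varphi_j\|_p\le C_d\,\eta^{-1}\|\zeta\|_p,$$

$$\|\nabla\varphi_j-\zeta\|_{L^p(\Omega\setminus N_j)}\to0,\qquad \int_{N_j}\omega\le\eta\int_\Omega\omega .$$

*Proof.* Take a grid of cubes $Q$ of side $1/j$. Let $Q'$ be the concentric cube of volume $(1-\eta)|Q|$, and let $N_j=\Omega\cap\bigcup(Q\setminus Q')$. Averaging over translations of the grid shows that some translate gives the last property.

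On each $Q\subset\Omega$ put $\varphi_j=\chi_Q\,\zeta_Q(x-x_Q)$. Here $\zeta_Q$ is the mean of $\zeta$ on $Q$, and the cutoff $\chi_Q\in C_c^\infty(Q)$ equals one on $Q'$ and has gradient at most $Cj/\eta$. Put $\varphi_j=0$ elsewhere. Then

$$|\nabla\varphi_j|\le C\eta^{-1}|\zeta_Q|,\qquad |\varphi_j|\le Cj^{-1+d/p}\|\zeta\|_p,$$

which give the first two properties. Off $N_j$, $\nabla\varphi_j$ agrees with the step function of means on the cubes inside $\Omega$. That function tends to $\zeta$ in $L^p$. □

**Theorem 3.2.** *Assume B1–B3. Then (3.1)–(3.4) restarts finitely often, and thereafter the iterates converge R-linearly in $W^{1,p}$ to a root of $g$.*

*Proof.* The set $U$ is bounded. Let $R$ bound $\|u\|_\infty$ on the $1$-neighborhood of $U$, let $M=M(R)$, and suppose $\lambda\ge M$. Constants $c,C$ are independent of $\lambda$, of the iterate, and of the number $\eta$ chosen below. Constants $C_\lambda$ may depend on $\lambda$.

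Let $S=\{u\in U\mid\|g(u)\|\le2\bar\delta\}$. Choose $\beta\in(0,1]$ so that $\|g(u+\varphi)\|\le\frac52\bar\delta$ whenever $u\in S$ and $\|\varphi\|_X\le\beta$. Then $u+\varphi\in U$ as well. Indeed, the set of $\theta\in[0,1]$ with $u+\theta\varphi\in U$ is open. It is also closed, because it is described by $u+\theta\varphi=(g|_U)^{-1}g(u+\theta\varphi)$.

For an iterate with $u\in U$, the condition $P(\sigma-F)=0$ gives

$$\|g(u)\|\le\|\sigma-a(u,\nabla u)\|_p\le\|r\|_p+(M/\lambda)\|q\|_p\le2\delta. \tag{3.5}$$

We show that, for large $\lambda$, the conditions $u\in S$ and $\delta\le\bar\delta$ persist and (3.4) holds. The two conditions hold initially. We may suppose $\delta>0$.

*Step 1: consequences of the pointwise minimization.* For vectors $z,z'$,

$$|z+z'|^p\le|z|^p+pJ(z)\cdot z'+C\bigl(|z|^{p-2}|z'|^2+|z'|^p\bigr). \tag{3.6}$$

Comparing $\xi$ with $\xi+h$ therefore gives, for almost every $x$ and all $h$,

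$$J(r)\cdot\bigl(a(u,\xi+h)-a(u,\xi)\bigr)-\lambda J(q)\cdot h\le C_\lambda\bigl((|r|+|q|)^{p-2}|h|^2+|h|^p\bigr). \tag{3.7}$$

Taking $h=-\varepsilon q$ and letting $\varepsilon\to0$ yields

$$\lambda|q|^{p-1}\le M|r|^{p-1}. \tag{3.8}$$

In particular $\|r\|_p^p\ge\delta^p/2$. Define $\gamma$ by $\gamma^{p'}=\|Dy\|_{p'}^{p'}+\|\psi\|_{p'}^{p'}$. Since $\|\xi\|_p\le C$, (3.8) and B1 give

$$\gamma\le C\delta^{p-1},\qquad \|v\|_X+\|\tau\|_p\le C\delta. \tag{3.9}$$

*Step 2: the lower bound $\gamma\ge c\,\delta^{p-1}$.* Apply Lemma 3.1 with $\zeta=\xi-\nabla u=q/\lambda$ and $\omega=|r|^p$. If $\lambda\ge2C_d\bar\delta/(\eta\beta)$, then $\|\varphi_j\|_X\le\beta$ for large $j$. Put $u_j=u+\varphi_j$. For small $\varepsilon>0$, B3 provides $v_j$ with

$$g(u_j+v_j)=g(u_j)+\varepsilon D^*r,\qquad \|v_j\|_X\le k_1\varepsilon\delta .$$

Let $A_j=a(u_j+v_j,\nabla u_j+\nabla v_j)-a(u_j,\nabla u_j)$. Then $\|A_j\|_p\le C\varepsilon\delta$ and $P(\varepsilon r-A_j)=0$. Define

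$$G_j=J(r)\cdot\bigl(A_j-a_s(u,\xi)v_j\bigr)-\lambda J(q)\cdot\nabla v_j .$$

We obtain

$$\varepsilon\|r\|_p^p=\int\psi\cdot(\varepsilon r-A_j)+\ell(v_j)+\int G_j\ \le\ C\varepsilon\gamma\delta+\int G_j. \tag{3.10}$$

By (3.8) and Hölder's inequality,

$$\int_{N_j}|G_j|\le C\eta^{1/p'}\varepsilon\,\delta^p .$$

On $\Omega\setminus N_j$, replacing $(u_j,\nabla u_j)$ by $(u,\xi)$ changes $A_j$ by $o(1)$ in $L^p$ as $j\to\infty$. By B2,

$$a(u+v_j,\xi+\nabla v_j)-a(u,\xi)-a_s(u,\xi)v_j=a(u,\xi+\nabla v_j)-a(u,\xi)+e_j,$$

where $|e_j|\le M|v_j|\bigl(|\nabla v_j|+(1+|\xi|)|v_j|\bigr)$. Thus $\|e_j\|_p\le C\varepsilon^2$. Using (3.7) with $h=\nabla v_j(x)$, we find

$$\int_{\Omega\setminus N_j}G_j\le C_\lambda\varepsilon^2+o(1).$$

In (3.10) let $j\to\infty$, divide by $\varepsilon$, and let $\varepsilon\to0$. The result is

$$\tfrac12\delta^p\le C\gamma\delta+C\eta^{1/p'}\delta^p .$$

Fix $\eta$ with $C\eta^{1/p'}\le\frac14$. The lower bound then holds for all large $\lambda$.

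*Step 3: descent.* For large $\lambda$, (3.9) gives $\|tv\|_X\le\beta$, so $u^+\in U$. Use the old $\xi$ as a competitor at $(u^+,\sigma^+)$. Its residuals are

$$r-t\tau-t\,a_s(u,\xi)v+e\qquad\text{and}\qquad q-t\lambda\nabla v,$$

with $\|e\|_p\le Ct^2\delta^2$. By construction, $\int J(r)\cdot\tau+\ell(v)=\gamma^{p'}$. So (3.6), (3.9) and Step 2 give

$$(\delta^+)^p\le\delta^p-pt\gamma^{p'}+Ct^2\lambda^2\delta^p\le(1-c\lambda^{-3}+C\lambda^{-4})\,\delta^p .$$

For large $\lambda$ both tests (3.4) hold, and $u^+\in S$ by (3.5). This completes the induction, so there are finitely many restarts.

In the last run, whatever its value of $\lambda$, the tests show that the $u_k$ are bounded and that $\delta_k\to0$ geometrically. By B1 and B2, $\|u_{k+1}-u_k\|_X+\|g(u_k)\|\le C_\lambda\delta_k$. The conclusion follows. □

## 4. Multilevel Algorithm

We return to the setting of Section 2 and discretize (1.1). Well-posedness need not be inherited by a Galerkin discretization, so we discretize only the linear problems. We control the mesh by coarsening, as in the adaptive methods of [4, 8].

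We make the following assumptions in this section.

- $\Omega\subset\mathbb R^2$ is a Lipschitz polygon. Its conforming initial triangulation $\mathcal T_0$ resolves the Dirichlet boundary and is labeled for newest vertex bisection as in [4].
- $a$ satisfies A1 and is independent of $x$ on each triangle of $\mathcal T_0$.
- $g:V\to V^*$ is a homeomorphism, and a Lipschitz constant $\kappa\ge1$ for its inverse is known.

A *partition* is any subdivision obtained from $\mathcal T_0$ by bisection. Let $N(\varepsilon)$ be the least number of triangles in a partition on which $(Du^*,F)$ is within $\varepsilon$ in $L^2$ of a piecewise constant field.

We use two known facts. First, every partition has a conforming refinement with at most $C$ times as many triangles [4]. Second, the tree algorithm of [5] returns a piecewise constant field $\mathrm{Tree}(\zeta,\varepsilon)$ within $\varepsilon$ of $\zeta$. Its partition has at most $C$ times the least number of triangles needed for accuracy $c_0\varepsilon$, where $0<c_0\le1$ is fixed. For piecewise constant $\zeta$ its work is linear in the size of the input. We suppose that it can also be applied to $F$. In this section $c$ and $C$ depend only on $\mathcal T_0$ and $m$.

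For a conforming mesh $\mathcal T$, let $\mathcal T^j$ be obtained by $j$ uniform refinements, each of which bisects every triangle twice. For $\zeta$ piecewise constant on $\mathcal T$, write $P\zeta=Du$, and let $u^j$ be the continuous piecewise linear Galerkin approximation of $u$ on $\mathcal T^j$. Let $P_j\zeta$ be the field of means of $Du^j$ on the triangles of $\mathcal T^j$.

**Lemma 4.1.** *For $0<\eta<1$ there is $j\le C\log(2/\eta)$, independent of $\mathcal T$ and $\zeta$, such that*

$$\|Du^j-P\zeta\|+\|P_j\zeta-P\zeta\|\le\eta\mu,\qquad \mu=\min\{\|P\zeta\|,\ \|\zeta-P\zeta\|\}.$$

*Proof.* Let $e_i=\|u-u^i\|_V$. Clearly $e_0\le\|P\zeta\|$. The best $H^1$ error of $u$ by continuous piecewise linears is at most $C$ times the best $L^2$ error of $\nabla u$ by piecewise constants [12, 20]. Hence $e_0\le C\|\zeta-P\zeta\|$ as well, and so $e_0\le C\mu$.

Next we use a standard saturation argument. Put $e=u-u^0$. Integration by parts gives

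$$(e,\varphi)_V=\sum_T\int_TR_T\cdot\varphi+\sum_S\int_SR_S\cdot\varphi ,$$

where the sums run over the triangles and the non-Dirichlet sides of $\mathcal T$. The residuals are polynomials of degree at most one. So the usual bubble function estimate [21] gives

$$\sum_Th_T^2\|R_T\|^2+\sum_Sh_S\|R_S\|^2\le Ce_0^2 .$$

Let $I_i$ be the Scott–Zhang operator [18] on $\mathcal T^i$. The function $\varphi=e-I_ie$ satisfies

$$\sum_Th_T^{-2}\|\varphi\|_T^2+\sum_Sh_S^{-1}\|\varphi\|_S^2\le C2^{-i}e_0^2 .$$

Therefore

$$e_0^2=(e,\varphi)_V+(u^i-u^0,I_ie)_V\le C2^{-i/2}e_0^2+C\|u^i-u^0\|_V\,e_0 .$$

For a fixed large $i$ we get $\|u^i-u^0\|_V\ge ce_0$, and hence $e_i^2\le(1-c^2)e_0^2$. Repeating the argument on the refined meshes shows that $e_j\le C\theta^j\mu$ for some $\theta<1$.

It remains to bound the error from taking means. This is at most $C2^{-j}\|h\nabla u^j\|$, where $h$ is the mesh size function of $\mathcal T$. We have $\|h\nabla u^j\|\le C\|P\zeta\|$. Since $\zeta$ is constant on each triangle, the inverse inequality also gives

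$$\|h\nabla u^j\|\le\|h\nabla u^0\|+Ce_0\le C\|Du^0-\zeta\|+Ce_0\le C\|\zeta-P\zeta\| .$$

So this error is at most $C2^{-j}\mu$. □

Fix $\eta=1/(64K^2)$ and the corresponding $j$. Let $\beta=c_0/16$, and let $\nu$ be the least integer with

$$3K\bigl(1-1/(16K^2)\bigr)^\nu\le\beta .$$

**Algorithm Multilevel**

(1) $\xi\leftarrow0$ on $\mathcal T_0$; input $\varepsilon\ge\kappa\|a(0)-F\|$, $\varepsilon>0$

(2) $\tilde F\leftarrow\mathrm{Tree}(F,\beta\varepsilon/\kappa)$; $\mathcal T\leftarrow$ the coarsest conforming mesh carrying $\xi$ and $\tilde F$

(3) perform lines (4) and (5) $\nu$ times

(4) $\quad z\leftarrow\bigl(P_j\xi,\ a(\xi)-P_j(a(\xi)-\tilde F)\bigr)$; $\mathcal T\leftarrow\mathcal T^j$

(5) $\quad$ on each triangle, obtain the new $\xi$ from $z$ by the search of Remark R3

(6) output the Galerkin function $u^j$ for $\zeta=\xi$

(7) $\xi\leftarrow\mathrm{Tree}(\xi,\varepsilon/4)$; $\varepsilon\leftarrow\varepsilon/2$; GOTO (2)

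**Theorem 4.2.** *Under the assumptions of this section, the pass with tolerance $\varepsilon$ outputs a function within $\varepsilon$ of $u^*$ in $H^1$. It solves $O(\kappa^2\log2\kappa)$ linear finite element problems for $I-\Delta$. The sizes of its meshes, and its number of evaluations of $a$, are at most*

$$C_\kappa\,N(c\varepsilon/\kappa),\qquad C_\kappa=\exp(C\kappa^2\log^22\kappa). \tag{4.1}$$

*If $N(\varepsilon)=O(\varepsilon^{-1/s})$ for some $s>0$, then reaching accuracy $\varepsilon$ takes $O(\varepsilon^{-1/s})$ evaluations of $a$ and linear systems with $O(\varepsilon^{-1/s})$ unknowns in total.*

*Proof.* We show by induction that $\|\xi-Du^*\|\le\varepsilon$ on entering line (2). This holds initially, since $\|u^*\|\le\kappa\|g(0)\|$.

Let $\tilde u$ be the root for the data $\tilde F$, so that $\|\tilde u-u^*\|\le\beta\varepsilon$. By (2.5), the distance $\delta$ from $(\xi,a(\xi))$ to the corresponding set $E$ satisfies

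$$\delta^2=\|\xi-P\xi\|^2+\|P(a(\xi)-\tilde F)\|^2 .$$

At the start of the pass, $\delta\le\sqrt2\|\xi-D\tilde u\|\le3\varepsilon$. By Lemma 4.1, line (4) computes $\Pi_E(\xi,a(\xi))$ with error at most $\eta\delta$. So Theorem 2.4(ii) applies to each repetition.

If $P\xi=Du$, the residual of $u$ for the data $\tilde F$ is at most $\sqrt2\,\delta$. Hence

$$\|\xi-D\tilde u\|\le(1+\sqrt2\,\kappa)\delta\le K\delta .$$

After $\nu$ repetitions we therefore have

$$\|\xi-Du^*\|\le2\beta\varepsilon=c_0\varepsilon/8. \tag{4.2}$$

The output has error at most $\|P\xi-Du^*\|+\eta\|\xi-P\xi\|\le\varepsilon/4$. After line (7) the error of $\xi$ is at most $\varepsilon/4+\varepsilon/8$, in terms of the old $\varepsilon$. This closes the induction.

By (4.2), the input of line (7) can be approximated within $c_0\varepsilon/4$ on $N(c_0\varepsilon/8)$ triangles. So the coarsened partition has at most $CN(c_0\varepsilon/8)$ triangles. It follows that in every pass the mesh of line (2) has at most $CN(c\varepsilon/\kappa)$ triangles.

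Lines (3)–(6) multiply this number by $4^{j(\nu+1)}$, where $j=O(\log2\kappa)$ and $\nu=O(\kappa^2\log2\kappa)$. Together with Remark R3 this gives (4.1). The last assertion follows by summing a geometric series over the passes. □

To interpret $N(\varepsilon)$, suppose that on the best bisection meshes with $N$ triangles, $u^*$ can be approximated by piecewise linears, and $F$ by piecewise constants, with error $O(N^{-s})$, where $s\le1/2$. Since $u^*$ itself is within $O(N^{-1/2})$ of a piecewise constant in $L^2$, we have $N(\varepsilon)=O(\varepsilon^{-1/s})$. The algorithm attains this rate without knowing $s$. It needs neither a good initial guess nor a sufficiently fine initial mesh.

## 5. Examples and Remarks

**Example 5.1.** Scalar damping has no uniform parameter even for a smooth monotone problem. On the space $V$ of Theorem 2.5(iii) let $g(u)=a(u')$. Take $a$ odd and smooth, with $\frac15\le a'\le1$ and $a(\xi)=(\xi+4)/5$ for $\xi\ge2$. Let $u_0'=4$ on an interval of length $h$, and $u_0'=0$ elsewhere.

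A Newton step with $t\in[\frac34,1]$ sends a value $\xi\in[2,4]$ to $(1-t)\xi-4t\in[-4,-2]$, and it acts symmetrically on negative values. As long as this continues, $\|g(u_k)\|\le\frac85h^{1/2}$. So if all $\mathcal K_k\le\frac15h^{-1/2}$, the rule of [3] gives $t_k\ge\frac34$ at every step, and the iteration does not converge. Theorem 2.4 applies with $\kappa=5$ for every $h$.

**Example 5.2.** On $H_0^1(\Omega)$ let

$$g(u)=-\nabla\cdot A(x,\nabla u)+b(x,u,\nabla u)-f .$$

Suppose $A$ is uniformly Lipschitz and strongly monotone in $\nabla u$, and $b$ is uniformly Lipschitz in $(u,\nabla u)$ and nondecreasing in $u$. The convection may be arbitrarily strong, so $g$ need not be monotone.

The difference of two solutions satisfies a linear uniformly elliptic equation with bounded coefficients and a nonnegative zero order term. The $H^1$ estimate of [6] for such equations depends only on $\Omega$ and the coefficient bounds. With the Leray–Schauder theorem it gives A3.

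**Example 5.3.** Our hypotheses do not reduce to monotonicity after preconditioning. For complex valued $u\in H^1(0,1)$ with $u(0)=0$, let $g(u)=a(u')$, where $a(\xi)=\xi e^{i\log|\xi|}$. This $a$ is a bi-Lipschitz homeomorphism of the plane, so Theorem 2.4 applies.

For $u(x)=x$ we have $g(e^\pi u)=-e^\pi g(u)$, and $g(0)=0$. If $I-Cg$ were a contraction for some linear $C$ and some norm, then both $\|u-Cg(u)\|$ and $\|u+Cg(u)\|$ would be less than $\|u\|$. This contradicts the triangle inequality.

We close with the limits of the analysis. Theorems 2.4 and 3.2 concern iterations in function space, and we do not claim their rates for an arbitrary fixed Galerkin discretization. Theorem 4.2 is optimal in its order in $\varepsilon$, but the constant (4.1) is far too large for practical use. We do not know whether it can be made polynomial in $\kappa$. Finally, the semiconductor equations of [3], with bounded mobilities and doping and Lipschitz boundary data, satisfy B2. Whether they satisfy B3 depends on the device and the initial guess, and we have not addressed that question.
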